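\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Dem}{\mathcal{D}}
\newcommand{\Fam}{\mathcal{H}}
\newcommand{\Teams}{\mathcal{I}}
\newcommand{\uf}{\underline{f}}
\newcommand{\cS}{\mathsf{S}}
\newcommand{\cU}{\mathsf{U}}
\newcommand{\cR}{\mathsf{R}}

\title{\textbf{The Maximal Domains of Flexible and Finite\\ Matching Games with Doctor Types}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the general matching games of Garrido-Lucero and Laraki, a hospital plays a game with a team of doctors who may care about their colleagues. We determine, in two settings, which families of hospitals guarantee a stable allocation when they compete with each other and with hospitals of quota one. Doctors have types, a hospital hires at most one doctor per type, and our negative results use several doctors of a type.

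When utility can be transferred continuously and without bound, possibly imperfectly, the core is always non-empty if and only if no hospital has an \emph{inseparable pair}: two types that, at some utility levels, it would hire together or not at all, while being indifferent between these options. This condition is strictly weaker than both gross and net substitutability. With at least two doctors per type, every core allocation is moreover renegotiation proof.

With finitely many contracts, strict preferences, and stability as in matching with contracts, there are exactly two maximal domains: \emph{substitutable} and \emph{one-for-one} hospitals. In this setting we also show, for every family, whether the stability problem is polynomial, PPAD-complete, or NP-complete.
\end{abstract}

\section{Introduction}

Centralized markets for doctors, students and teachers are built around stable allocations, so their designers need to know which preferences guarantee that one exists. Gale and Shapley \cite{GS62} proved existence for college admissions and showed that it fails for roommates, where it can nevertheless be decided in polynomial time \cite{Irving}.

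In markets with salaries, Kelso and Crawford \cite{KC} proved existence when workers are \emph{gross substitutes}. Gul and Stacchetti \cite{GS99} showed that, under transferable utility, this domain cannot be enlarged. Beyond transferable utility the theory has two branches. Fleiner et al.\ \cite{FJJT} keep gross substitutability and allow frictions in the payments. Danilov et al.\ \cite{DKM} and Baldwin et al.\ \cite{BEJKT} allow income effects and rely on discrete convexity. They need only \emph{net substitutability}, which is a maximal domain when all goods are bought with one frictionless money \cite{BEJKT}. Nguyen and Vohra \cite{NV} likewise work with the edges of the convex hulls of demand sets.

In markets with finitely many contracts, Hatfield and Milgrom \cite{HM} proved existence under substitutability. Hatfield and Kojima \cite{HK08} observed that this condition is not necessary and asked for one that is both necessary and sufficient. Other sufficient conditions followed \cite{HK10,HKW,Huang}, as well as a maximal domain for pairwise stability \cite{GJMNO}. For preferences over colleagues, Pycia \cite{Pycia} obtained existence when preferences are pairwise aligned. On the computational side, Mayr and Subramanian \cite{MS} and Feder \cite{Feder92,Feder95} treated stable matchings as stable states of Boolean networks, and related the complexity of such networks to their gates. Cs\'aji \cite{Csaji} recently proved PPAD-completeness for several classes of markets in which integral stable matchings always exist.

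Garrido-Lucero and Laraki \cite{GL} proposed \emph{general matching games} as a common framework for salaries, contracts, roommates and colleagues. A hospital and its doctors obtain their payoffs by playing a strategic game. An allocation should be core stable, and it should resist renegotiation inside each team. They analyze two submodels, additive separable hospitals and roommates, and give no existence condition for the general model. One difficulty is that the cost of giving a doctor one more unit of utility depends on her team. Demand sets then need not be discretely convex, even for very simple hospitals (Example~\ref{ex:hours}).

\medskip
\noindent\textbf{Contributions}. We ask which hospitals can be added to those of quota one without losing stability. Doctors have types, and each hospital hires at most one doctor of each type. Our existence results for stable allocations hold for every population, including that of \cite{GL}, where all doctors are different. Our negative results use populations with several doctors of a type.

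We first consider \emph{flexible} hospitals, whose utility frontiers are continuous, strictly decreasing and unbounded. Theorem~\ref{thm:flex} shows that the core is always non-empty if and only if no hospital has an inseparable pair. This condition covers gross substitutes, net substitutes, and hospitals that satisfy neither. The proof does not use discrete convexity. It computes prices at which every type of doctor paid above her outside option is very slightly over-demanded, and then counts indifferences. If each type has at least two doctors, all core allocations are also renegotiation proof, with no further assumption on the games.

We then consider \emph{finite} hospitals with strict preferences, and the stability notion of matching with contracts. Theorem~\ref{thm:fin} shows that there are exactly two maximal domains, and gives the complexity of every family. It has two polynomial cases, which extend the finite versions of the two submodels of \cite{GL}. All other cases are PPAD-complete or NP-complete. This answers the question of \cite{HK08} for markets with doctor types, even with preferences over colleagues. It does not answer it for markets restricted to one doctor per type.

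\medskip
\noindent\textbf{Outline}. Section~\ref{sec:model} presents the model and expresses stability through prices. Section~\ref{sec:flex} treats flexible games. Section~\ref{sec:fin} states the classification of finite games and proves its positive part, and Section~\ref{sec:hard} proves its negative part. Section~\ref{sec:concl} concludes.

\section{General matching games with doctor types}\label{sec:model}

\subsection{Mathematical model}

A \textbf{market} has a finite set $H$ of hospitals and a finite set $D$ of \textbf{types}. There are $b_d\ge1$ identical doctors of type $d$, each with individually rational payoff (IRP) $\uf_d$.

Hospital $h$ has a family $\Teams_h$ of \textbf{teams} $I\subseteq D$, which contains $\emptyset$ and encodes its quota. To form team $I$, it hires one doctor of each type in $I$ and plays a strategic game with them. We write $V_h(I)\subseteq\R^I\times\R$ for the non-empty set of payoff vectors $(f,g)$ of this game, where $f_d$ goes to the doctor of type $d$ and $g$ to the hospital. The empty team gives the hospital its IRP. Payoffs may depend on the types and strategies of all colleagues. With $b\equiv1$ we recover the model of \cite{GL}.

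An \textbf{allocation} gives each hospital a team and a strategy profile of the corresponding game, with no doctor hired twice. Unmatched doctors get their IRP.

We call a vector $u\in\R^D$ of utility levels a \textbf{price vector}. The \textbf{profit} and the \textbf{demand} of $h$ are
\[
\Pi_h(I,u):=\sup\{g:(f,g)\in V_h(I),\ f_d\ge u_d\ \ \forall d\in I\},\qquad
\Dem_h(u):=\operatorname*{argmax}_{I\in\Teams_h}\Pi_h(I,u),
\]
with $\sup\emptyset=-\infty$. The profit $\Pi_h(I,u)$ depends only on $u_I=(u_d)_{d\in I}$. We write $\chi_I$ for the indicator vector of $I$, and $\chi_d$ for $\chi_{\{d\}}$.

\begin{definition}
Hospital $h$ is \textbf{flexible} if, for every non-empty $I\in\Teams_h$, the supremum above is always attained, and $\Pi_h(I,\cdot)$ is continuous on $\R^I$, is strictly decreasing in each coordinate, and tends to $-\infty$ when one coordinate tends to $+\infty$.
\end{definition}

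This is a team version of the assumption of Demange and Gale \cite{DG}. It holds when the hospital pays salaries on top of any game with compact strategy sets and continuous payoffs, provided that each doctor's payoff is an increasing bijection of her own real salary and ignores the other salaries, and that the hospital's payoff decreases strictly and without bound in each salary.

\begin{definition}
Hospital $h$ is \textbf{finite} if it has finitely many \textbf{contracts} $(I,f,g)$, with $I\in\Teams_h$ and $(f,g)\in V_h(I)$, and these have distinct values of $g$. The payoffs of type $d$ in these contracts are the \textbf{levels} of $d$ at $h$. A market of finite hospitals is \textbf{strict} if no type has the same level at two hospitals.
\end{definition}

A \textbf{version} of a hospital is obtained by renaming its types injectively and applying an increasing homeomorphism of $\R$ to the payoffs of each agent. This preserves all preferences inside the hospital. It changes only how doctors compare the hospital with their other options.

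\begin{definition}
Let $\Fam$ be a family of flexible (resp.\ finite) hospitals. An \textbf{$\Fam$-market} is a market of flexible hospitals (resp.\ a strict market of finite hospitals) in which each hospital is a version of a member of $\Fam$ or has quota one. The numbers $b_d$ and $\uf_d$ are arbitrary.
\end{definition}

\subsection{Core stability}

\begin{definition}
Consider an allocation that gives every agent at least her IRP. It is \textbf{core stable} if no hospital can form a team and choose an outcome that makes the hospital and all doctors of the team strictly better off. It is \textbf{stable} if no hospital can do so while making itself strictly better off and these doctors weakly better off.
\end{definition}

The first notion is that of \cite{GL}. The second is stronger. As in matching with contracts \cite{HM}, it lets a blocking hospital retain doctors on their current terms.

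\begin{definition}
An \textbf{equilibrium} is a price vector $u\ge\uf$ with teams $I_h\in\Dem_h(u)$ such that the numbers $n_d:=|\{h:d\in I_h\}|$ satisfy $n_d\le b_d$, with equality whenever $u_d>\uf_d$.
\end{definition}

The usual correspondence between stable allocations and equilibria carries over.

\begin{lemma}\label{lem:eq}
Suppose that all hospitals are flexible or that all are finite.
\begin{enumerate}
\item Every equilibrium gives a stable allocation.
\item In a stable allocation, let $u_d$ be the lowest payoff of a doctor of type $d$. Then $u$ and the teams of the allocation form an equilibrium.
\item With flexible hospitals, item 2 holds for every core stable allocation. Moreover, every doctor of type $d$ gets exactly $u_d$, and $h$ gets $\max_I\Pi_h(I,u)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In an equilibrium, let each $h$ choose an outcome attaining $\Pi_h(I_h,u)$. Every doctor of type $d$ then gets at least $u_d$, since she can be unmatched only if $u_d=\uf_d$. A hospital blocking with team $J$ would get at most $\Pi_h(J,u)\le\Pi_h(I_h,u)$. This proves item 1.

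For item 2, the payoff $g_h$ of $h$ is at most $\Pi_h(I_h,u)$. If $g_h<\Pi_h(J,u)$ for some $J$, then $J\neq\emptyset$ by individual rationality, and $h$ blocks with the worst-off doctors of the types in $J$. Hence $g_h=\Pi_h(I_h,u)=\max_J\Pi_h(J,u)$. If $n_d<b_d$, some doctor of type $d$ is unmatched, so $u_d=\uf_d$.

For a flexible hospital, the inequality $g_h<\Pi_h(J,u)$ survives a small increase of all prices, so the block can be made strict for everybody. Finally, if $h$ gave some doctor more than her price, strict monotonicity would imply $g_h<\Pi_h(I_h,u)$.
\end{proof}

\section{Flexible matching games}\label{sec:flex}

All hospitals in this section are flexible. By continuity,
\begin{equation}\label{eq:uhc}
\Dem_h(v)\subseteq\Dem_h(u)\quad\text{for all $v$ in a neighborhood of $u$.}
\end{equation}

\subsection{Inseparable pairs}

\begin{definition}
Two distinct types $a,e$ are an \textbf{inseparable pair} of $h$ if there is a price vector $u$ such that every team in $\Dem_h(u)$ contains both of them or neither, and both cases occur.
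\end{definition}

We extend the renegotiation concept of \cite{GL} to teams, with core stability in place of pairwise stability.

\begin{definition}
A core stable allocation is \textbf{renegotiation proof} if no agent can strictly increase her payoff, by changing only her own strategy, while keeping the allocation core stable.
\end{definition}

\begin{theorem}[Flexible games]\label{thm:flex}
For a family $\Fam$ of flexible hospitals, the following are equivalent.
\begin{enumerate}
\item No member of $\Fam$ has an inseparable pair.
\item Every $\Fam$-market has a core stable allocation.
\item Every $\Fam$-market with $b_d\ge2$ for all $d$ has a core stable and renegotiation proof allocation.
\end{enumerate}
\end{theorem}

Versions preserve the absence of inseparable pairs, and hospitals of quota one have none. The theorem therefore follows from Propositions~\ref{prop:exist}, \ref{prop:nec} and~\ref{prop:reneg} below. We first restate its condition in a form reminiscent of the single improvement property of \cite{GS99}.

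\begin{lemma}[Single entry]\label{lem:entry}
A flexible hospital $h$ has no inseparable pair if and only if the following holds for every $u$: if $I\in\Dem_h(u)$ and $e\notin I$ belongs to some team of $\Dem_h(u)$, then there is $J\in\Dem_h(u)$ with $e\in J\subseteq I\cup\{e\}$.
\end{lemma}

\begin{proof}
If $a,e$ are inseparable at $u$, the property fails for $e$ and any $I\in\Dem_h(u)$ containing neither.

Conversely, suppose that it fails for $u,I,e$. Choose $J\in\Dem_h(u)$ containing $e$ such that $E:=J\setminus I$ is minimal under inclusion. Then $|E|\ge2$. After raising the prices outside $I\cup E$, we may assume that all teams of $\Dem_h(u)$ lie in $I\cup E$. By minimality, those containing $e$ contain all of $E$.

Let $v(s,t):=u+s\chi_{E\setminus\{e\}}-t\chi_e$. The profit $\Pi$ of $I$ is the same at all these prices. Choose $t_0>0$ and then $s>0$ so small that $J$ earns more than $\Pi$ at $v(s,t_0)$, and that \eqref{eq:uhc} applies to $v(s,t)$ for all $t\in[0,t_0]$. At $v(s,0)$, every team of $\Dem_h(u)$ containing $e$ earns less than $\Pi$. So for some $t\in(0,t_0)$, the best of these teams earns exactly $\Pi$.

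At this $v(s,t)$, a team of $\Dem_h(u)$ without $e$ earns $\Pi$ if it is disjoint from $E$, and less otherwise. Every demanded team thus contains $E$ or is disjoint from it, and both cases occur. Any two elements of $E$ are inseparable.
\end{proof}

Gross substitutes have no inseparable pair. Indeed, if $a,e$ are inseparable at $u$, then \eqref{eq:uhc} shows that raising the price of $a$ from just below $u_a$ to just above it forces the hospital to drop $e$. Net substitutes have none either. Their demand sets are connected by moves that add at most one type and remove at most one \cite{BEJKT}, and such moves cannot lead from neither type of a pair to both. The next example satisfies neither condition.

\begin{example}[Hourly wages]\label{ex:hours}
A hospital chooses a roster among the vertices of a polytope $W=\{w\in\R^D_+:Aw\le c\}$, where $c>0$ and exactly $|D|$ constraints are tight at each vertex. It hires the types with $w_d>0$. Doctor $d$ works $w_d$ hours, and her payoff is her hourly wage $f_d\in\R$. The hospital earns $\sum_d(\alpha_d-f_d)w_d$. It is flexible, and at prices $u$ it solves a linear program over $W$ with margins $\alpha-u$.

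This hospital has no inseparable pair, whatever complementarities $A$ encodes. Let $w,w'$ be optimal vertices with $w_e=0<w'_e$. The vector $w'-w$ is a non-negative combination of the edge directions at $w$, each of which relaxes exactly one tight constraint. None improves the objective, so every edge with a positive coefficient is optimal. The edge that relaxes $w_e\ge0$ is one of them, and its other endpoint gives the team required by Lemma~\ref{lem:entry}.

For instance, take six types and the constraints
\[
w_1+w_2+w_3\le3,\quad w_1\le2,\quad w_2\le2,\qquad w_4+w_5\le1,\quad w_5+w_6\le2 .
\]
With margins $(1,1,1,1,3,4)$, the hospital hires $\{4,6\}$ together with any one of $\{3\}$, $\{1,2\}$, $\{1,3\}$, $\{2,3\}$. The convex hull of this demand set is a tetrahedron with an edge in direction $\chi_1+\chi_2-\chi_3$, which net substitutability forbids. If the price of type $6$ rises by $3$, then $\{4,6\}$ is replaced by $\{5,6\}$, which gross substitutability forbids. \qed
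\end{example}

\subsection{Core stability without inseparable pairs}

\begin{proposition}\label{prop:exist}
Every market of flexible hospitals without inseparable pairs has an equilibrium, and hence a core stable allocation.
\end{proposition}

The standard approach finds a fractional equilibrium and rounds it, which needs discrete convexity. We look instead for prices at which each type priced above its IRP is hired at most $b_d$ times, but is wanted by at least $b_d+1$ hospitals. By Lemma~\ref{lem:entry}, each hospital that wants a type without hiring it imposes one equation on the prices. After a perturbation there cannot be more equations than unknowns, and this forces the market to clear.

\begin{proof}
Choose $M>\max_d\uf_d$ so large that no hospital demands type $d$ at a price vector $v$ with $v\ge\uf-\chi_D$ and $v_d\ge M-1$. Let $K:=\prod_d[\uf_d,M]$. For $F\subseteq D$, let $K_F$ be the face of $K$ on which $u_d=\uf_d$ for all $d\notin F$. It has dimension $|F|$.

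\medskip\noindent\textbf{1. Entry prices.}
Call $(h,I,e)$ \emph{admissible} if $I\in\Teams_h$, $e\notin I$, and some $J\in\Teams_h$ satisfies $e\in J\subseteq I\cup\{e\}$. Taking the maximum over these $J$, the function
\[
\Delta(v_I,v_e):=\max_J\Pi_h(J,v)-\Pi_h(I,v)
\]
is continuous, and strictly decreasing in $v_e$. So $|\Delta(v_I,\cdot)|$ has a unique minimizer $\beta_{h,I,e}(v_I)$ on $[\uf_e-1,M+1]$, and this minimizer is continuous in $v_I$. By Lemma~\ref{lem:entry}, if $I\in\Dem_h(v)$, if $e\notin I$ belongs to a team of $\Dem_h(v)$, and if $v_e$ lies in that interval, then $(h,I,e)$ is admissible and
\begin{equation}\label{eq:entry}
v_e=\beta_{h,I,e}(v_I).
\end{equation}

\medskip\noindent\textbf{2. Perturbation.}
Fix $\varepsilon\in(0,1)$. Let $\mathcal G$ be the set of continuous maps $\gamma:K\to\R^{H\times D}$ of supremum norm less than $\varepsilon$. Given $\gamma$ and $u\in K$, hospital $h$ will face the prices $u^h_d:=u_d+\gamma_{h,d}(u)$.

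A \emph{pattern} consists of a set $F\subseteq D$, teams $(I_h)_{h\in H}$, and a set $T$ of pairs $(h,e)$ with $(h,I_h,e)$ admissible, such that $|T|>|F|$. It defines a map $\Phi_\gamma:K_F\to\R^T$ by
\[
\Phi_\gamma(u)_{h,e}:=u^h_e-\beta_{h,I_h,e}\bigl(u^h_{I_h}\bigr).
\]
Say that $\gamma$ \emph{avoids} the pattern if $\Phi_\gamma$ has no zero. The set of such $\gamma$ is open, because $K_F$ is compact and the functions $\beta$ are uniformly continuous on bounded sets.

This set is also dense. Approximate $\Phi_\gamma$ uniformly by a polynomial map. The image of that map has measure zero because $|T|>|F|$. Subtracting a small vector outside the image gives a map $\Psi$ without zeros, as close to $\Phi_\gamma$ as we wish. For each $(h,e)\in T$, add to $\gamma_{h,e}$ the function $(\Psi-\Phi_\gamma)_{h,e}$, composed with the projection of $K$ onto $K_F$. Since $e\notin I_h$, no vector $u^h_{I_h}$ changes. The new perturbation $\gamma'$ therefore satisfies $\Phi_{\gamma'}=\Psi$.

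There are finitely many patterns, so we can fix $\gamma\in\mathcal G$ that avoids them all.

\medskip\noindent\textbf{3. Fixed point.}
Let $\lambda_h$ be a lottery over $\Teams_h$, and let $x_{h,d}$ be the probability that its team contains $d$. Define $y_d(\lambda)$ as the $(b_d+1)$-th largest of the numbers $(x_{h,d})_{h\in H}$, or $0$ if $|H|\le b_d$. This is a continuous function of $\lambda$. Let $\eta:=2^{-|D|-1}$.

Consider the correspondence that sends $(u,\lambda)$ to all $(u',\lambda')$ such that $u'$ is the projection of $u+y(\lambda)-\eta\chi_D$ onto $K$, and each $\lambda'_h$ is supported on $\Dem_h(u^h)$. It has a closed graph and non-empty convex values, so Kakutani's theorem gives a fixed point $(u,\lambda)$. If $u_d=M$, then $y_d=0$ and the $d$-th price would decrease. Hence $u_d<M$ for all $d$. With $F:=\{d:u_d>\uf_d\}$, we obtain
\[
y_d\le\eta\quad\text{for all }d\in D,\qquad y_d=\eta\quad\text{for all }d\in F.
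\]

\medskip\noindent\textbf{4. Counting.}
Each hospital has at most $2^{|D|}$ teams, so we can choose $I_h$ with $\lambda_h(I_h)>\eta$. Then $I_h\in\Dem_h(u^h)$. Let $n_d$ be the number of these teams containing $d$. Since $y_d\le\eta$, we have $n_d\le b_d$. Put
\[
T:=\{(h,d):d\in F,\ x_{h,d}>0,\ d\notin I_h\}.
\]
For $d\in F$, at least $b_d+1$ hospitals have $x_{h,d}>0$. Therefore
\[
|T|\ \ge\ \sum_{d\in F}(b_d+1-n_d)\ =\ |F|+\sum_{d\in F}(b_d-n_d).
\]
By \eqref{eq:entry}, each $(h,d)\in T$ gives an admissible triple and satisfies $u^h_d=\beta_{h,I_h,d}(u^h_{I_h})$. As $u\in K_F$ and $\gamma$ avoids every pattern, $|T|\le|F|$. Hence $n_d=b_d$ for all $d\in F$.

Finally, let $\varepsilon\to0$ along a sequence on which the teams $(I_h)$ are constant and the vectors $u$ converge. At the limit, $I_h$ is demanded by $h$. If $n_d<b_d$, then $u_d=\uf_d$ along the whole sequence. The limit is thus an equilibrium, and Lemma~\ref{lem:eq} applies.
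\end{proof}

\subsection{Necessity}

As in the maximal domain arguments of \cite{GS99,BEJKT}, we add competitors for which the two complementary types are substitutes.

\begin{proposition}\label{prop:nec}
Let $h$ be a flexible hospital with an inseparable pair. There is a market with an empty core that consists of $h$, three hospitals of quota one playing constant-sum games, and two doctors of each type.
\end{proposition}

\begin{proof}
Let $a,e$ be inseparable at $u^*$. Choose $\delta>0$ such that $\Dem_h(v)\subseteq\Dem_h(u^*)$ whenever $\|v-u^*\|_\infty\le\delta$. Set $\uf_d:=u^*_d-\delta$ for $d\in\{a,e\}$, and $\uf_d:=u^*_d$ otherwise. Add a hospital $h_a$ that can hire only $a$, a hospital $h_e$ that can hire only $e$, and a hospital $h'$ that can hire either one. Each has IRP $0$, and earns $u^*_d+\delta-f$ when it hires type $d$ at payoff $f\in\R$.

Suppose that the core is non-empty, and take the equilibrium of Lemma~\ref{lem:eq}. A type $d\notin\{a,e\}$ is hired at most once, so $u_d=u^*_d$. For $d\in\{a,e\}$ we have $u_d\le u^*_d+\delta$, since at a higher price only $h$ could hire $d$. So the team of $h$ lies in $\Dem_h(u^*)$, and it contains both types of the pair or neither.

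Suppose that it contains neither. At most three of the four doctors of types $a,e$ are hired, so we may assume $n_a<2$ and $u_a=u^*_a-\delta$. Then $h_a$ hires $a$, and therefore $h'$ does not. Since $h'$ could earn $2\delta$ with $a$, it hires $e$ at price $u^*_e-\delta$. At these two prices, the teams of $\Dem_h(u^*)$ with the pair earn more than those without it, a contradiction.

Suppose that it contains both. If $h'$ hires nobody, then $u_a=u^*_a+\delta$ and $u_e=u^*_e+\delta$. If $h'$ hires one type, say $a$, then $h_a$ hires nobody and $u_a=u^*_a+\delta$. In that case $h'$ earns $0$, so again $u_e=u^*_e+\delta$. Now the teams of $\Dem_h(u^*)$ with the pair earn less than those without it, a contradiction.
\end{proof}

\begin{remark}\label{rem:copies}
Proposition~\ref{prop:nec} fails if each type has only one doctor, because a hospital can then overpay a doctor without being undercut. Let $h$ have three teams, with profits
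\[
\Pi_h(\emptyset,u)=0,\qquad \Pi_h(\{c\},u)=1-u_c,\qquad \Pi_h(\{c,a,e\},u)=1-2u_c-\exp(u_a)-\exp(u_e).
\]
The pair $a,e$ is inseparable at $(u_c,u_a,u_e)=(-2,0,0)$, but the large team is never demanded when $u_c\ge0$. Suppose that $b_c=1$ and that no other hospital has an inseparable pair. Delete the large team, replace $\uf_c$ by $\max\{\uf_c,0\}$, and apply Proposition~\ref{prop:exist}. If $u_c=0$, then $h$ hires $c$. So the result is an equilibrium of the original market.
\end{remark}

\subsection{Renegotiation proofness}

In \cite{GL}, renegotiation proofness is obtained for special classes of games. With flexible hospitals, a second doctor of each type makes such restrictions unnecessary.

\begin{proposition}\label{prop:reneg}
In a market of flexible hospitals with $b_d\ge2$ for all $d$, every core stable allocation is renegotiation proof.
\end{proposition}

\begin{proof}
Suppose that an agent at hospital $h$ changes her strategy and that the allocation remains core stable. Each type has a doctor outside $h$, whose payoff has not changed. By item 3 of Lemma~\ref{lem:eq}, both allocations have the same price vector, and this vector determines all payoffs. The agent has therefore gained nothing.
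\end{proof}

\section{Finite matching games}\label{sec:fin}

\subsection{Three classes of hospitals}

A finite hospital $h$ demands a unique team $C_h(u)$ at each price vector. We classify hospitals by their reaction when one type becomes cheaper by one level.

\begin{definition}
A \textbf{step of $h$ at type $c$} is a pair of price vectors $u'\le u$ that differ only in coordinate $c$, such that $[u'_c,u_c)$ contains exactly one level of $c$ at $h$. Its \textbf{entrants} and \textbf{leavers} are
\[
P:=C_h(u')\setminus C_h(u),\qquad Q:=C_h(u)\setminus C_h(u').
\]
The hospital is
\begin{itemize}
\item \textbf{substitutable} (class $\cS$) if every step has $P\subseteq\{c\}$;
\item \textbf{one-for-one} (class $\cU$) if every step has $|P|\le1$ and $|Q|\le1$;
\item \textbf{roommate-like} (class $\cR$) if every step has either $P=Q=\emptyset$, or $c\in P$ and $|P|+|Q|\le2$.
\end{itemize}
\end{definition}

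Every contract that becomes feasible in a step employs $c$, so $c\notin Q$. The three classes are closed under taking versions, and each contains all finite hospitals of quota one.

\begin{example}\label{ex:classes}
A finite additive separable hospital with IRP $0$ hires the doctors with the largest positive contributions, up to its quota. It lies in all three classes. The following hospitals lie in exactly one.
\begin{itemize}
\item With one level per type, the ranking $\{1\}\succ\{2,3\}\succ\{2\}\succ\{3\}\succ\emptyset$ lies only in $\cS$.
\item Suppose that a surgeon $c$ has a low and a high level, and that an assistant $a$ is hired only if the surgeon is cheap: $\{c_{\rm low},a\}\succ\{c_{\rm low}\}\succ\{c_{\rm high}\}\succ\emptyset$. This hospital lies only in $\cU$.
\item The ranking $\{a,e\}\succ\emptyset$ lies only in $\cR$. Using one such hospital for each possible agreement between two doctors gives the roommates problem with contracts. \qed
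\end{itemize}
\end{example}

In computational statements, a market is given by its population and its lists of contracts, with rational payoffs.

\begin{theorem}[Finite games]\label{thm:fin}
Let $\Fam$ be a family of finite hospitals.
\begin{enumerate}
\item If $\Fam\subseteq\cS$, every $\Fam$-market has a stable allocation, and one can be found in polynomial time.
\item If $\Fam\subseteq\cU$ and $\Fam\not\subseteq\cS$, every $\Fam$-market has a stable allocation, and finding one is PPAD-complete.
\item If $\Fam\not\subseteq\cS$ and $\Fam\not\subseteq\cU$, some $\Fam$-market has no stable allocation. In this case, if $\Fam\subseteq\cR$, one can find a stable allocation or report that there is none in polynomial time. Otherwise, deciding whether one exists is NP-complete.
\end{enumerate}
In particular, $\cS$ and $\cU$ are the only two maximal families that guarantee a stable allocation.
\end{theorem}

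The theorem follows from Propositions~\ref{prop:poly}, \ref{prop:unit}, \ref{prop:ppad} and~\ref{prop:np}.

\subsection{Existence and algorithms}

Fix a strict market. For each type $d$, list in increasing order its IRP, its levels above the IRP, and one larger number. Index this list by $0,\dots,L_d$. We identify a point $p$ of the grid $\Lambda:=\prod_d\{0,\dots,L_d\}$ with the corresponding price vector, and put $n(p):=\sum_h\chi_{C_h(p)}$. Note that $n_d(p)=0$ when $p_d=L_d$.

Call $p$ \textbf{clearing} if $n_d(p)\le b_d$ for all $d$, with equality when $p_d>0$. By Lemma~\ref{lem:eq}, clearing points give stable allocations, and conversely.

Since the market is strict, moving from $p+\chi_c$ to $p$ affects at most one hospital. Hence
\begin{equation}\label{eq:step}
n(p)-n(p+\chi_c)=\chi_P-\chi_Q,
\end{equation}
where $P,Q$ come from a step at $c$ or are both empty.

We will use the following theorem.

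\begin{theorem}[Feder \cite{Feder92,Feder95}]\label{thm:feder}
Suppose that a self-map of $\{0,1\}^N$ does not increase Hamming distances. Using polynomially many evaluations of the map and polynomial time, one can find a fixed point or decide that none exists.
\end{theorem}

\begin{proposition}\label{prop:poly}
In a strict market with all hospitals in $\cS$, a stable allocation exists and can be found in polynomial time. In a strict market with all hospitals in $\cR$, one can find a stable allocation or report that there is none in polynomial time.
\end{proposition}

\begin{proof}
Let $\tau(p)$ be the coordinatewise projection of $p+n(p)-b$ onto $\Lambda$. Neither a fixed point of $\tau$ nor a clearing point can have $p_d=L_d$. So the fixed points of $\tau$ are exactly the clearing points. By \eqref{eq:step}, increasing $p_c$ by one changes $p+n(p)-b$ by $\chi_c-\chi_P+\chi_Q$.

For class $\cS$ this vector is non-negative, so $\tau$ is monotone. Iterating $\tau$ from $0$ reaches a fixed point within $\sum_dL_d$ rounds. This is an ascending auction, as in \cite{KC}.

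For class $\cR$ this vector has $\ell_1$-norm at most one, so $\tau$ does not increase $\ell_1$-distances. Consider bit strings with a block of length $L_d$ for each $d$. Count the ones in each block, apply $\tau$, and write the result back in unary. This map does not increase Hamming distances, and its fixed points correspond to those of $\tau$. Theorem~\ref{thm:feder} applies.
\end{proof}

For class $\cU$, the map $\tau$ need have neither property. We use a discrete form of the counting argument of Proposition~\ref{prop:exist}.

\begin{proposition}\label{prop:unit}
In a strict market with all hospitals in $\cU$, a stable allocation exists, and finding one is in PPAD.
\end{proposition}

\begin{proof}
Let $m:=|D|$ and $B:=\prod_d[0,L_d]$. For $p\in B$ and $\theta$ uniform on $[0,1)$, let $p^\theta:=\lfloor p+\theta\chi_D\rfloor\in\Lambda$, and define
\[
y_d(p):=\Pr\bigl[n_d(p^\theta)>b_d\bigr].
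\]
The possible values of $p^\theta$ lie on an increasing path in $\Lambda$ that has one unit edge for each non-integer coordinate of $p$. So $y$ is computable in polynomial time. Moreover, $|y_d(p)-y_d(q)|\le\Pr[p^\theta\ne q^\theta]\le\|p-q\|_1$.

Put $\eta:=1/(2m+2)$ and $\varepsilon:=\eta/(2m+2)$. Let $\Psi(p)$ be the projection of $p+y(p)-\eta\chi_D$ onto $B$. By Brouwer's theorem, there is $q$ with $\|\Psi(q)-q\|_\infty\le\varepsilon$. Finding such a point for a polynomial-time computable Lipschitz self-map of a box is in PPAD \cite{EY}. We now turn $q$ into a clearing point.

We have $y_d(q)\le\eta+\varepsilon$ for all $d$. Otherwise $q_d\ge L_d-\varepsilon$, which gives $y_d(q)\le\varepsilon$, a contradiction. We also have $y_d(q)\ge\eta-\varepsilon$ for all $d$ in $F:=\{d:q_d>\varepsilon\}$. Obtain $p$ from $q$ by setting the coordinates outside $F$ to zero. This changes each $y_d$ by at most $m\varepsilon$, so
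\[
y_d(p)<\frac1{m+1}\quad\text{for all }d\in D,\qquad y_d(p)>0\quad\text{for all }d\in F.
\]
The path of $p$ has at most $|F|$ edges, so one of its vertices $p^*$ has probability at least $1/(m+1)$. The first inequality gives $n(p^*)\le b$. The second gives, for each $d\in F$, a vertex of the path at which $n_d\ge b_d+1$.

Orient the edges of the path away from $p^*$. By \eqref{eq:step} and the definition of $\cU$, each oriented edge increases at most one coordinate of $n$, and only by one. Therefore
\[
\sum_{d\in F}\bigl(b_d+1-n_d(p^*)\bigr)\le|F|.
\]
Every term is at least one, so $n_d(p^*)=b_d$ for all $d\in F$. Outside $F$ we have $p^*_d=0$. Thus $p^*$ is clearing.
\end{proof}

\section{Complexity study for finite matching games}\label{sec:hard}

We now show that any step violating the conditions above can serve as a gate. This follows the network view of stable matching in \cite{MS,Feder92}. Throughout, $\Fam$ is a fixed family of finite hospitals.

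\subsection{Switching networks}

A \textbf{network} has nodes $v$, each with an integer \textbf{offset} $k_v$, and \textbf{switches}. A switch has a control node, a threshold $\theta\in(0,1)$, a load $\ell\in\{0,1\}$, and outputs. Each output has a sign $\pm1$ and a target node. All thresholds are distinct. The \textbf{signature} $(\ell;s_1,\dots,s_j)$ of a switch lists its load and its signs.

A state gives each node a value $p_v\in[0,1]$. A switch is \emph{on} ($x=1$) if the value of its control node is at most its threshold, and \emph{off} ($x=0$) otherwise. The \textbf{input} and the \textbf{balance} of $v$ are
\[
i_v:=k_v+\sum_{\text{outputs aimed at }v}s\,x,\qquad
\sigma_v:=i_v-\sum_{\text{switches controlled by }v}\ell\,x .
\]
The state is a \textbf{rest point} if $\sigma_v>0$ implies $p_v=0$, and $\sigma_v<0$ implies $p_v=1$. Two facts follow directly.
\begin{itemize}
\item[(A)] If $v$ controls exactly one switch, of load $1$, the rest condition at $v$ can be met for every input. It forces the switch to be on if $i_v\ge1$ and off otherwise.
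\item[(B)] If $v$ controls only switches of load $0$, the rest condition forces $p_v=0$ if $i_v>0$, and $p_v=1$ if $i_v<0$. It leaves $p_v$ free if $i_v=0$.
\end{itemize}

A signature is \textbf{available} if it arises as follows from a step at $c$ of a hospital that belongs to $\Fam$ or has quota one. The load is $1$ if $c\in P$, and $0$ otherwise. The outputs correspond to distinct types chosen from $(P\setminus\{c\})\cup Q$, with sign $-1$ for an entrant and $+1$ for a leaver.

\begin{lemma}\label{lem:sim}
Fix finitely many available signatures. From a network that uses them and has polynomially bounded offsets, one can build in polynomial time an $\Fam$-market that has a stable allocation if and only if the network has a rest point. Every stable allocation yields a rest point in polynomial time.
\end{lemma}

\begin{proof}
We may assume that the control and the targets of each switch are distinct nodes. Indeed, a hospital of quota one that prefers $c$ to another type provides the signature $(1;+1)$. Route each output through a new node controlling such a switch. For a positive output, give the new node offset $0$. For a negative one, give it offset $1$ and lower the offset of the final target by one. By (A), the target has the same input as before.

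Create a type for each node, and give all types IRP $0$. For each switch, take a version of the hospital whose step $(u',u)$ at $c$ provides its signature. Rename $c$ as the control node, and rename the types of the outputs as their targets. Each remaining type of this hospital becomes a private type with two doctors, whose equilibrium price is necessarily $0$.

Rescale the levels of each type $d$ of this hospital, so that those below $u'_d$ become negative and those at least $u_d$ exceed $2$. Send the one remaining level of $c$ to the threshold. The new levels can be chosen so that the market is strict. At prices in $[0,2]$, the hospital demands the renamed team $C_h(u')$ when the switch is on, and $C_h(u)$ when it is off.

Let $m_v$ be the number of switches with $v$ as control or target, and let $a_v$ be their demand for $v$ when all are off. Add $M_v:=m_v+|k_v|+1$ auxiliary hospitals of quota one. Each wants only type $v$, at a single level in $(1,2)$, and these levels are distinct. Set $b_v:=a_v+k_v+M_v$, so that $b_v>m_v$. At a price above $2$ the demand for $v$ is at most $m_v$, so equilibrium prices lie in $[0,2]$. At such prices,
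\[
b_v-n_v=\sigma_v+o_v,
\]
where $o_v$ is the number of auxiliary hospitals of $v$ whose level is below the price of $v$.

In an equilibrium, $\sigma_v>0$ gives $n_v<b_v$, and hence price $0$. Also $\sigma_v<0$ gives $o_v>0$, and hence a price above $1$. Truncating the prices at $1$ yields a rest point.

Conversely, take a rest point. Where $\sigma_v\ge0$, use the price $p_v$. Where $\sigma_v<0$, choose a price in $(1,2)$ with $o_v=-\sigma_v$, which is possible because $|\sigma_v|<M_v$. This is an equilibrium. Lemma~\ref{lem:eq} completes the proof.
\end{proof}

\subsection{PPAD-hardness}

An instance of \textsc{Pure-Circuit} has nodes and gates, and each node is an output of exactly one gate. A solution assigns to each node a value in $\{0,1,\bot\}$, subject to two kinds of constraints.
\begin{itemize}
\item A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.
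\item A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.
\end{itemize}
Finding a solution is PPAD-complete \cite[Theorem 2.1]{DFHM}.

\begin{proposition}\label{prop:ppad}
If $\Fam\subseteq\cU$ and $\Fam\not\subseteq\cS$, finding a stable allocation of an $\Fam$-market is PPAD-hard.
\end{proposition}

\begin{proof}
Some step has $P=\{a\}$ with $a\ne c$, so $(0;-1)$ is available. A \emph{link} from $v$ to $w$ consists of two such switches, controlled by $v$ and aimed at $w$. Start from the nodes of the circuit, and give offset $1$ to every node, including those added below. Read $p_v=0$ as the value $1$, read $p_v=1$ as $0$, and read anything else as $\bot$.

For a NOR gate with output $w$, add a link from each input to $w$. If both inputs have value $0$, then $i_w=1$. If one has value $1$, then $i_w\le-1$. By (B), the gate is satisfied at every rest point.

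For a PURIFY gate with input $v$ and outputs $w_1,w_2$, add new nodes $w'_j$ and links $v\to w'_j\to w_j$ for $j=1,2$. If both switches from $v$ to $w'_j$ are on, then $w_j$ has value $1$. If both are off, it has value $0$. In particular, an input in $\{0,1\}$ is copied to both outputs. Choose the thresholds of $v\to w'_1$ below $1/2$, and those of $v\to w'_2$ above $1/2$. For every $p_v$, the two switches of one of these links agree, so one output lies in $\{0,1\}$. Lemma~\ref{lem:sim} completes the reduction.
\end{proof}

\subsection{Non-existence and NP-hardness}

\begin{lemma}\label{lem:hole}
Suppose that $\Fam\not\subseteq\cS$ and $\Fam\not\subseteq\cU$. There is a gadget of available switches, with no outputs leaving it, and a node $w$ with the following property. Let $y$ be the offset of $w$ plus the contributions to $i_w$ from outside the gadget. The rest conditions of the gadget can be met if and only if $y\ne1$.
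\end{lemma}

\begin{proof}
We make $w$ control a single switch, with state $x$, in such a way that $\sigma_w=y-2x$. This suffices. For $y\ge2$ take $p_w=0$, and for $y\le0$ take $p_w=1$. For $y=1$, the state $x=1$ gives $\sigma_w<0$ and hence $x=0$, while $x=0$ gives $\sigma_w>0$ and hence $x=1$.

Suppose that some step has $|P|\ge2$. Then $(1;-1)$ is available if $c\in P$, and $(0;-1,-1)$ is available otherwise. Use this switch, with its outputs aimed back at $w$.

Suppose now that all steps have $|P|\le1$. Since $\Fam\not\subseteq\cS$, the signature $(0;-1)$ is available. Since $\Fam\not\subseteq\cU$, some step has $|Q|\ge2$, so $(\ell;+1,+1)$ is available for some $\ell$. Let $w$ control a switch of the second kind, with both outputs aimed at a new node $w'$ of offset $-1$. Let $w'$ control $2-\ell$ switches $(0;-1)$ aimed at $w$. As $i_{w'}=2x-1$, these all have state $x$ by (B). Hence $\sigma_w=y-(2-\ell)x-\ell x=y-2x$.
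\end{proof}

\begin{proposition}\label{prop:np}
If $\Fam\not\subseteq\cS$ and $\Fam\not\subseteq\cU$, some $\Fam$-market has no stable allocation. If also $\Fam\not\subseteq\cR$, deciding whether an $\Fam$-market has a stable allocation is NP-complete.
\end{proposition}

\begin{proof}
For the first claim, apply Lemma~\ref{lem:sim} to the gadget of Lemma~\ref{lem:hole} with $y=1$.

A clearing point is a certificate, so the problem is in NP. For hardness we reduce from satisfiability of formulas in which each clause has only positive or only negative literals, which is NP-complete \cite{Gold}.

For each variable we build a gadget that emits a signal $z\in\{0,1\}$ for each of its occurrences. The signal adds $sz$, up to a constant, to the input of a node of our choice, with the same sign $s$ for all signals. We require two properties of the rest points of this gadget:
\begin{itemize}
\item[(a)] there is one in which all signals are $1$, and one in which all are $0$;
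\item[(b)] there is none in which a positive occurrence has signal $1$ and a negative one has signal $0$.
\end{itemize}
Since $\Fam\not\subseteq\cR$, a signature $(0;s)$ or $(1;s_1,s_2)$ is available.

In the first case, take one node with input $0$ that controls a switch $(0;s)$ for each occurrence. The signals are the states of these switches. Give positive occurrences thresholds below $1/2$, and negative occurrences thresholds above $1/2$. The value of the node is free by (B), and (a) and (b) follow.

In the second case, we first make both outputs positive. If one is negative, then $(1;-1)$ is available. Route that output through a new node of offset $1$ controlling such a switch. By (A), this turns the contribution $-x$ into $x-1$, and the constant is absorbed in the offset of the target. Now arrange one two-output switch per occurrence in a ring. Each has its own control node, whose input is the state of the previous switch, and its second output is the signal. By (A), all states in the ring are equal, and both common values are possible. This gives (a) and (b).

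For each clause, aim the signals of its literals at the node $w$ of a separate gadget from Lemma~\ref{lem:hole}. For a positive clause, choose the offset so that $y=1$ exactly when all its signals are $0$. For a negative clause, choose it so that $y=1$ exactly when all are $1$.

By (a), a satisfying assignment gives a rest point. Conversely, at a rest point, declare a variable true if one of its positive occurrences has signal $1$. Every positive clause is then satisfied. Every negative clause has an occurrence with signal $0$, and its variable is false by (b). Lemma~\ref{lem:sim} completes the reduction.
\end{proof}

Table~\ref{tab:summary} collects the results.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Hospitals & Family & Stable allocation & Complexity\\
\midrule
Flexible & no inseparable pair & always exists & not studied\\
         & some inseparable pair & core may be empty & not studied\\
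\midrule
Finite & contained in $\cS$ & always exists & polynomial\\
       & contained in $\cU$, not in $\cS$ & always exists & PPAD-complete\\
       & contained in $\cR$ only & may not exist & polynomial\\
       & contained in none of the three & may not exist & NP-complete\\
\bottomrule
\end{tabular}
\caption{Classification of families $\Fam$ over all $\Fam$-markets.}
\label{tab:summary}
\end{table}

\section{Conclusions}\label{sec:concl}

For general matching games with doctor types, we have characterized the families of flexible hospitals, and of finite hospitals, that guarantee stability. In the flexible case, neither colleagues nor complementarities are an obstacle by themselves. The core can be emptied only by a hospital that, at some prices, must take or leave two doctors together. In the finite case there are two incomparable reasons for existence, one monotone and one topological, and a family that is not contained in either class loses the guarantee.

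Three questions remain. Our classification does not cover games that are neither flexible nor finite, such as bi-matrix games in mixed strategies without salaries. We have not determined the complexity of finding a core allocation in the flexible case, for instance in the markets of Example~\ref{ex:hours}. Finally, Remark~\ref{rem:copies} shows that more hospitals become safe when every doctor is unique, and we do not know which ones.

\end{document}
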